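\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\dia}[1]{\|#1\|_\diamond}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Benign Landscapes for Matrix Completion at the Optimal Sampling Rate via Reweighted Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local search is dependable on a non-convex problem when every point at which it can stall is a solution. For matrix completion (MC), existing guarantees of this kind need a number of samples that is quadratic in the rank and in the condition number. We construct a smooth surrogate with one learned scale per index and factors of width $2r$. For a $\mu_0$-incoherent $n\times n$ matrix of rank $r$, every second-order point of the surrogate is a global minimizer and lies within $\mathcal O(\epsilon)$ of the ground truth, once entries are observed with probability $p\ge C\mu_0r\log(n)/n$. This rate is information-theoretically optimal and does not involve the condition number. The smoothing level $\epsilon$ is arbitrary, and at $\epsilon=0$ every local minimizer is exact. We also analyze the $\epsilon$-MC surrogate of Ma (2026). When $p$ and $\epsilon^2$ exceed a threshold linear in $r$, it needs no tensor lifting, and all of its second-order points have relative error $\mathcal O(\epsilon^2/p)$. Both results follow from a new uniform isometry inequality for random masks.
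\end{abstract}

\section{Introduction}
Low-rank recovery is a standard setting in which to ask why simple optimizers succeed on non-convex problems. Matrix completion is one of its harder cases, because an observation mask has no restricted isometry property (RIP). In the positive semidefinite (PSD) case one solves
\begin{equation}\label{eq:mc}
\min_{X\in\R^{n\times r}}\ \tfrac12\fro{(XX^\top-M^*)_\Om}^2\qquad\text{(MC)}
\end{equation}
where $M^*$ has rank $r$ and $M_\Om$ agrees with $M$ on $\Om\subseteq[n]\times[n]$ and vanishes elsewhere. Throughout, $M^*$ is fixed and each position belongs to $\Om$ independently with probability $p\in(0,1]$.

\begin{definition}[Incoherence]
A rank-$r$ matrix with compact SVD $M^*=U\Sigma V^\top$ is $\mu_0$-incoherent if all rows of $U$ and $V$ have squared norm at most $\nu:=\mu_0r/n$.
\end{definition}

\begin{definition}[Second-order point]
A second-order point of a twice differentiable function is a point with zero gradient and positive semidefinite Hessian.
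\end{definition}

\citet{ma2026} proposed replacing \eqref{eq:mc} by a nearby surrogate and then over-parametrizing it. The surrogate is
\begin{equation}\label{eq:epsmc}
\min_{X\in\R^{n\times r}}\ \tfrac12\fro{(XX^\top-M^*)_\Om}^2+\tfrac{\epsilon^2}2\fro{(XX^\top)_{\Om^c}}^2\qquad\text{($\epsilon$-MC)}
\end{equation}
and it is lifted to tensors with $(nr)^l$ entries. Under an identifiability gap, shell regularity and a condition on $l$, the main result of that paper states that rank-one local minima $\vecc(\hat X)^{\otimes l}$ satisfy
\begin{equation}\label{eq:old}
\fro{\hat X\hat X^\top-M^*}<\frac{\sigma_r(\hat X)}{\alpha_{p,\epsilon}}\sqrt{\tr M^*}+\epsilon\sqrt{\frac{1-p+\chi}{p-\chi}}\,\fro{M^*}.
\end{equation}
Here $\chi$ is a slack parameter, and $\alpha_{p,\epsilon}\le1$ is a curvature constant whose certified value is $\epsilon$. The first term does not vanish as $\epsilon\to0$, so \eqref{eq:old} does not imply recovery.

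We carry out this program with a different surrogate. Our main result, Theorem~\ref{thm:main}, has no counterpart of the first term and no identifiability or shell hypothesis. It uses $\mathcal O(nr)$ variables, covers all second-order points, allows asymmetric matrices, and holds at the optimal sampling rate. Theorem~\ref{thm:epsmc} treats \eqref{eq:epsmc} itself. In an explicit range of $\epsilon$, it removes the first term of \eqref{eq:old} and improves the second from order $\epsilon/\sqrt p$ to order $\epsilon^2/p$.

\subsection{Related Works}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Approach & Points covered & Sufficient order of $np$\\
\midrule
\citet{hariri2026a,yan2026} & convex minimizer & $\mu_0r\log n$\\
\citet{cai2026} & iterates of one algorithm & $\mu_0r\log n\,\log(2\mu_0r\kappa)$\\
\citet{hariri2026b} & iterates of one algorithm & $\mu_0r\log n$\\
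\midrule
\citet{ge2017} & all local minima, width $r$ & $\mu_0^3r^4\kappa^4\log n$\\
\citet{chen2019} & all local minima, width $r$ & $\mu_0r\kappa\log n+\mu_0^2r^2\kappa^2$\\
Theorem~\ref{thm:epsmc}(b) & all second-order points, width $r$ & $\mu_0r\kappa^{3/2}\log n$\\
Theorem~\ref{thm:main} & all second-order points, width $2r$ & $\mu_0r\log n$\\
\bottomrule
\end{tabular}
\caption{Guarantees that hold with high probability; $\kappa$ is the condition number of $M^*$. The rate of Ge et al.\ is as reported by Chen and Li, who sample symmetric off-diagonal pairs.}
\label{tab:comparison}
\end{table}

\subsubsection*{Recovery Guarantees}
The theory of exact completion began with \citet{candes2009}, and \citet{candes2010} showed that $p\gtrsim\mu_0r\log(n)/n$ is necessary. \citet{ding2020} came within a factor $\log(\mu_0r)$ of this rate for nuclear norm minimization. \citet{hariri2026a} and \citet{yan2026} recently removed that factor. Among non-convex methods, \citet{cai2026} obtained nearly optimal rates with a multiscale initialization, and \citet{hariri2026b} attained the optimal rate with a continuation scheme. Recovery at the optimal rate is therefore known. These results concern a convex program or a prescribed sequence of iterates, and they leave open whether a factorized objective can be free of spurious solutions at that rate.

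\subsubsection*{Landscapes and Over-parametrization}
\citet{ge2016,ge2017} proved that \eqref{eq:mc} has no spurious local minima after a row penalty is added. The best rate we know for such a statement is that of \citet{chen2019}; see Table~\ref{tab:comparison}. Landscape results for the factorized matrix LASSO assume RIP \citep{mcraezhang2026}, or a weakened form of it that has been applied to rank-one measurements \citep{mcrae2026}. A general route uses the fact that rank-deficient second-order points are globally optimal \citep{burer2003}, but generic dimension counts need width of order $\sqrt{|\Om|}$ \citep{boumal2016}. We follow this route and replace the dimension count by a spectral property of the mask.

\subsubsection*{Sources of the Techniques}
Our isometry inequality adapts the entropic descent method of \citet{burstein2026}, which sharpened the level-set analysis of subsampled Fourier matrices by \citet{haviv2016}. The idea of charging corrections at all accuracy levels to a single potential is due to Burstein et al. We use a log-determinant potential, as \citet{christiano2014} did in online learning, together with the classical perceptron argument. Unweighted sampling bounds for max-norm balls, with more logarithmic factors, appear in \citet{foygel2011} and \citet{lee2021}. Learning a scale jointly with a fit goes back to \citet{huber1981} and is closely tied to the square-root lasso \citep{belloni2011}. The proof of Theorem~\ref{thm:epsmc} uses the test direction and the penalty calculation of \citet{ge2017} and \citet{chen2019}.

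\subsection{Notation}
We assume $n\ge2$. The $i$-th row of $A$ is $A_i$, regarded as a column vector. We write $\fro\cdot$, $\|\cdot\|_2$, $\nuc\cdot$ and $\|\cdot\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms. The nonzero singular values of $M^*$ are $\sigma_1\ge\dots\ge\sigma_r$, and $\kappa=\sigma_1/\sigma_r$. For $H\in\R^{n\times n}$ put $H_\perp=(I-UU^\top)H(I-VV^\top)$. The letters $C,c$, with or without decorations, denote positive absolute constants.

We treat two models together, each with a width $1\le k<n$.
\begin{itemize}[nosep]
\item In the \emph{PSD model}, $M^*\succeq0$, $X\in\R^{n\times k}$ and $M(X)=XX^\top$.
\item In the \emph{general model}, $X\in\R^{2n\times k}$ and $M(X)$ is twice the upper right $n\times n$ block of $XX^\top$.
\end{itemize}
In both, $M(X)=\cL(XX^\top)$ for a linear map $\cL$ on symmetric matrices, and $\nuc{M(X)}\le\fro X^2$. If $k\ge r$, the SVD gives an $X^*$ with $M(X^*)=M^*$ and $\fro{X^*}^2=\nuc{M^*}$.

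\section{The Reweighted Matrix Completion Formulation}

Suppose that weight decay $\fro X^2$ is added to a convex loss on the observed entries. At a critical point, the negative gradient $W$ of the loss is supported on $\Om$, and the columns of $X$ lie in the eigenspace of $\cL^*W$ with eigenvalue one. Spurious solutions can then be excluded if $\cL^*W$ has at most $k$ eigenvalues that are at least one. However, the loss must allow $\fro W^2\approx r/p$, which is the energy of $p^{-1}(UV^\top)_\Om$. With that much energy, one can create about $r/p$ unit singular values by placing ones in distinct rows and columns. We therefore also limit the energy of each row and column. The argument has three steps:
\begin{enumerate}[nosep,leftmargin=*]
\item \textbf{Construction:} learned scales enforce both limits at every second-order point.
\item \textbf{Accuracy:} the limits are loose enough for global minimizers to recover $M^*$.
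\item \textbf{Landscape:} they are tight enough for all second-order points to be global minimizers.
\end{enumerate}

Let $\Gamma_\delta:=C_0\delta^{-3}\log n$, with $C_0$ from Lemma~\ref{lem:iso} below. Fix $\eta\in(0,1/2)$ and set
\begin{equation}\label{eq:params}
\delta=\frac\eta4,\qquad \beta=\frac{(1-\eta)(k+1)}p,\qquad \gamma=\frac{\delta^2}{576\,\Gamma_\delta}.
\end{equation}
Given observations $b=(M^*+E)_\Om$ with arbitrary noise $E$, and $\epsilon>0$, we minimize over $X$ and $s=(s_0,\dots,s_n)\in\R^{n+1}$ the smooth function
\begin{equation}\label{eq:rmc}
F_\epsilon(X,s)=\fro X^2+\frac12\|s\|^2+\frac12\sum_{(i,j)\in\Om}\frac{(M(X)_{ij}-b_{ij})^2}{(\epsilon+s_0^2)/\beta+(s_i^2+s_j^2)/\gamma}\qquad\text{($\epsilon$-RMC)}.
\end{equation}
Its parameters do not depend on $\mu_0$ or on the singular values of $M^*$. A gradient costs $\mathcal O((|\Om|+n)k)$ operations.

To include $\epsilon=0$, define
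\begin{equation}\label{eq:N}
N(R)=\inf_{\tau,a_1,\dots,a_n>0}\ \frac12\Big[\sum_{(i,j)\in\Om}\frac{R_{ij}^2}{\tau+a_i+a_j}+\beta\tau+\gamma\sum_ia_i\Big],
\end{equation}
and put $F_0(X)=\fro X^2+N(M(X)-b)$. The bracket is jointly convex and homogeneous in $(R,\tau,a)$ and even in $R$, so $N$ is a seminorm. Letting $a\to0$ gives $N(R)\le\sqrt\beta\fro{R_\Om}$. Substituting $\tau=(\epsilon+s_0^2)/\beta$ and $a_i=s_i^2/\gamma$ gives the first inequality below, and monotonicity in $\epsilon$ gives the second:
\begin{equation}\label{eq:sandwich}
F_0(X)-\epsilon/2\ \le\ \min_sF_\epsilon(X,s)\ \le\ F_0(X).
\end{equation}

The next lemma takes the place of RIP. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Uniform isometry of the mask]\label{lem:iso}
There is an absolute constant $C_0\ge2$ with the following property. Fix $U,V\in\R^{n\times r}$ whose rows have squared norm at most $\nu$. With probability at least $1-n^{-11}$, both statements below hold for all $\delta\in(0,1]$ and all $n\times n$ matrices
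\[
H=AB^\top+UP^\top+QV^\top,
\]
where $A$ and $B$ may have any number of columns.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If all rows of $A$ and $B$ have norm at most $\rho$, then
\[
\big|\fro{H_\Om}^2-p\fro H^2\big|\le\delta p\fro H^2+\Gamma_\delta\big[\rho^2(\fro A^2+\fro B^2)+\nu(\fro P^2+\fro Q^2)\big].
\]
\item If $\tau>0$, $a_i\ge\max\{\|A_i\|^2,\|B_i\|^2,\sqrt\nu\|P_i\|,\sqrt\nu\|Q_i\|\}$ and $w_{ij}=\tau+a_i+a_j$, then
\[
\Big|\sum_{(i,j)\in\Om}\frac{H_{ij}^2}{w_{ij}}-p\sum_{i,j}\frac{H_{ij}^2}{w_{ij}}\Big|\le\delta p\sum_{i,j}\frac{H_{ij}^2}{w_{ij}}+\Gamma_\delta\Big(\tau+\sum_ia_i\Big).
\]
\end{enumerate}
\end{lemma}

The error terms contain a single logarithm and do not involve the rank of $AB^\top$. The matrix and the weights may both be chosen after seeing $\Om$. In Sections~\ref{sec:quality} and~\ref{sec:landscape} we work on the event of this lemma, with the parameters \eqref{eq:params}.

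\section{Quality of the Surrogate $\epsilon$-RMC Problem}\label{sec:quality}

We first show that global minimizers are accurate. Errors are measured in the norm
\[
\dia H=\max\{\langle G,H\rangle:\ \fro G^2\le r,\ \text{all rows and columns of $G$ have squared norm at most }\nu\}.
\]
When $\nu\le r$, the choices $G=\pm UV^\top$ and $G=\sqrt\nu H/\fro H$ show that
\begin{equation}\label{eq:dia}
|\langle UV^\top,H\rangle|\le\dia H,\qquad \sqrt\nu\fro H\le\dia H.
\end{equation}
Our hypotheses on the width and the sampling rate are
\begin{equation}\label{eq:hyp}
r\le(1-2\eta)(k+1),\qquad p\ge\frac{4\nu}\gamma=\frac{C}{\eta^5}\,\frac{\mu_0r\log n}n.
\end{equation}
They imply $k\ge r$ and $\nu\le\delta$. They also imply a quantitative form of identifiability that holds at every distance from $M^*$.

\begin{lemma}[Global identifiability]\label{lem:ident}
Under \eqref{eq:hyp}, every $H\in\R^{n\times n}$ satisfies
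\[
(1+\delta/4)\dia H\le N(H)+\tfrac12\nuc{H_\perp}.
\]
\end{lemma}

\begin{theorem}[Quality of global minimizers]\label{thm:quality}
Under \eqref{eq:hyp}, for every $\epsilon\ge0$ and every $E$, the factor $X$ of any global minimizer of $F_\epsilon$ satisfies
\begin{equation}\label{eq:error}
\fro{M(X)-M^*}\le\frac8\eta\sqrt{\frac n{\mu_0r}}\,\Big(\epsilon+4\sqrt\beta\,\fro{E_\Om}\Big).
\end{equation}
\end{theorem}

\section{The Computational Solution via Mild Over-parametrization}\label{sec:landscape}

It remains to exclude spurious solutions. The key is a spectral bound that holds simultaneously for all ways of filling the observed positions.

\begin{lemma}[Few large eigenvalues]\label{lem:spectral}
Suppose that $W$ is supported on $\Om$ and that
\begin{equation}\label{eq:Wbounds}
\fro W^2\le\beta,\qquad \sum_j(W_{ij}^2+W_{ji}^2)\le\gamma\quad\text{for all }i.
\end{equation}
Then $\cL^*W$ has at most $k$ eigenvalues larger than $\sqrt{1-\delta}$.
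\end{lemma}

The second-order conditions in $s$ imply \eqref{eq:Wbounds}, and this leads to the landscape theorem.

\begin{theorem}[No spurious solutions]\label{thm:landscape}
For every $b$ and every $\epsilon>0$, each second-order point of $F_\epsilon$ is a global minimizer. Each local minimizer of $F_0$ is a global minimizer as well.
\end{theorem}

Theorem~\ref{thm:landscape} uses Lemma~\ref{lem:iso} only with $P=Q=0$. It therefore needs no assumption on the data and no lower bound on $p$. Combining it with Lemma~\ref{lem:iso} and Theorem~\ref{thm:quality} proves our main result.

\begin{theorem}[Main Result]\label{thm:main}
Let $M^*$ be $\mu_0$-incoherent of rank $r$, in either model. Let $\eta\in(0,1/2)$ and $k<n$ satisfy $r\le(1-2\eta)(k+1)$, and assume
\[
p\ge C\eta^{-5}\,\frac{\mu_0r\log n}n.
\]
With probability at least $1-n^{-11}$, the following hold for all noise matrices $E$.
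\begin{enumerate}[label=(\roman*),nosep]
\item For every $\epsilon>0$, every second-order point $(X,s)$ of \eqref{eq:rmc} is a global minimizer and satisfies \eqref{eq:error}.
\item Every local minimizer $X$ of $F_0$ is a global minimizer and satisfies \eqref{eq:error} with $\epsilon=0$. In particular, $M(X)=M^*$ when $E=0$.
\end{enumerate}
\end{theorem}

For $k=2r$ and $\eta=1/4$, the requirement is $p\ge C'\mu_0r\log(n)/n$. The same order suffices for $k\ge(1+c)r$ with any fixed $c>0$. This order cannot be improved. If $r\le n/4$ and $p\le\min\{1/2,\mu_0r\log(n)/(16n)\}$, then every estimator fails with constant probability on some $\mu_0$-incoherent matrix \citep[Theorem~D.1]{hariri2026a}. The theorem also covers the exact width $k=r$, with $\eta=1/(2r+2)$. The requirement is then $p\ge C'\mu_0r^6\log(n)/n$, still free of $\kappa$.

\section{The Original $\epsilon$-MC Problem without Lifting}

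We now return to \eqref{eq:epsmc}, with $M^*\succeq0$, width $r$, no noise and $\epsilon\in[0,1]$. Let $h(X)$ be its objective plus the optional penalty $\lambda\sum_i(\|X_i\|-\alpha)_+^4$ of \citet{ge2016}. Put
\[
q=p+\epsilon^2(1-p),\qquad\theta=p/q.
\]

\begin{theorem}[Landscape of $\epsilon$-MC]\label{thm:epsmc}
Let $M^*\succeq0$ be $\mu_0$-incoherent of rank $r$. Assume one of the following:
\begin{enumerate}[label=(\alph*),nosep]
\item $\lambda=0$ and $\min\{p,\epsilon^2\}\ge C\kappa^2\mu_0r\log(n)/n$;
\item $\lambda=\sqrt\kappa\log n$, $\ p\ge C\kappa^{3/2}\mu_0r\log(n)/n$, and $\alpha>0$ satisfies $\|M^*\|_\infty\le\alpha^2\le cp\sigma_r/\lambda$.
\end{enumerate}
With probability at least $1-n^{-10}$, every second-order point $X$ of $h$ satisfies
\begin{equation}\label{eq:epsbound}
\fro{XX^\top-\theta M^*}\le\zeta\,\frac{\epsilon^2}q\fro{M^*},\qquad \zeta:=C'\kappa\sqrt{\frac{\mu_0r\log n}{np}}.
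\end{equation}
Consequently,
\begin{equation}\label{eq:twosided}
(1-p-\zeta)\frac{\epsilon^2}q\le\frac{\fro{XX^\top-M^*}}{\fro{M^*}}\le(1-p+\zeta)\frac{\epsilon^2}q.
\end{equation}
In case (a), $\zeta\le1/10$.
\end{theorem}

Case (a) is the unmodified $\epsilon$-MC problem. For $\epsilon^2\le p\le1/2$, the relative error has exact order $\epsilon^2/p$. Its leading part is a known shrinkage, which dividing by $\theta$ removes. In case (b), the range for $\alpha$ is nonempty because $\|M^*\|_\infty\le\nu\sigma_1$. Taking $\epsilon=0$ there gives exact recovery for the standard penalized objective at a rate linear in $r$. This improves on the rate of \citet{chen2019} whenever $\mu_0r\sqrt\kappa\gg\log n$.

The theorem also applies to the points covered by \eqref{eq:old}. On rank-one tensors, the lifted objective of \citet{ma2026} equals $\fro{y(X)^{\otimes l}-\vecc(M^*_\Om)^{\otimes l}}^2$, where $y(X)=\vecc\big((XX^\top)_\Om+\epsilon(XX^\top)_{\Om^c}\big)$.

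\begin{corollary}\label{cor:lifted}
In case (a), on the same event, \eqref{eq:twosided} holds whenever $l$ is odd and $\vecc(X)^{\otimes l}$ is a local minimizer of the lifted problem.
\end{corollary}

\paragraph{Limitations.}
The optimal rate is proved for the new surrogate \eqref{eq:rmc} with width a constant factor above $r$. We do not know whether it is attainable at width $r$. We prove nothing about the unpenalized problem \eqref{eq:epsmc} when $\epsilon$ is below the range in case (a). The absolute constants are large, and we do not claim that the dimensional factor in \eqref{eq:error} is sharp. We give no iteration bounds or experiments, and structured masks are outside our analysis.

\section{Conclusion}
A surrogate combined with over-parametrization can remove all spurious solutions from matrix completion at the smallest sampling order for which recovery is possible. It is enough to double the width and learn $n+1$ scales. The same isometry inequality shows that the $\epsilon$-MC perturbation, when it is not too small, makes every second-order point accurate without any lifting.

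\appendix
\section{Proof Details}\label{app:proofs}

\subsection{Auxiliary Results}

Put $t_0=1/(10n)$. A \emph{code} consists of an alphabet of at most $n^{c_1}$ letters, with $c_1$ an absolute constant, and a map from finite words to arrays of a fixed shape. It does not depend on $\Om$, and it sends the empty word to zero. Given a code, $K(G,t)$ is the least length of a word whose image is within $t$ of $G$ in $\|\cdot\|_\infty$, or $\infty$ if there is none. It is nonincreasing in $t$ and vanishes for $t\ge\|G\|_\infty$.

\begin{lemma}[Short descriptions give concentration]\label{lem:transfer}
Fix a code for $n\times n$ matrices. With probability at least $1-n^{-12}$, for all $G$ and all $\delta\in(0,1]$,
\[
\big|\fro{G_\Om}^2-p\fro G^2\big|\le\delta p\fro G^2+C\delta^{-3}\log n\,\Big(1+\int_{1/n}^\infty tK(G,t)\,dt\Big).
\]
\end{lemma}

\begin{lemma}[Describing inner products]\label{lem:gram}
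There is a code such that, whenever all rows of $A$ and $B$ have norm at most one,
\[
\int_{t_0}^\infty tK(AB^\top,t)\,dt\le36(\fro A^2+\fro B^2).
\]
\end{lemma}

\begin{lemma}[Describing vectors in a fixed subspace]\label{lem:linear}
Let the rows of $U$ have squared norm at most $\nu$. There is a code, depending on $U$, such that $\int_{t_0}^\infty tK(Uy,t)\,dt\le\nu\|y\|^2$ whenever $\nu\|y\|^2\le1$.
\end{lemma}

We also use three published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item By the subgradient formula for the nuclear norm \citep{candes2009}, every $H$ satisfies $\nuc{M^*+H}\ge\nuc{M^*}+\langle UV^\top,H\rangle+\nuc{H_\perp}$.
\item Let $X,\bar X\in\R^{n\times r}$, and suppose that $\bar X$ is closest to $X$ among the matrices $\bar XO$ with $O$ orthogonal. Put $\Delta=X-\bar X$ and $H=XX^\top-\bar X\bar X^\top$. Then $\fro{\Delta\Delta^\top}^2\le2\fro H^2$ and $2(\sqrt2-1)\sigma_r(\bar X)^2\fro\Delta^2\le\fro H^2$ \citep[Lemma~6]{ge2017}.
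\item Let $Y_e$ be independent centered $n\times n$ matrices with $\|Y_e\|_2\le L$. If $\sum\mathbb EY_eY_e^\top$ and $\sum\mathbb EY_e^\top Y_e$ have operator norm at most $v$, then $\mathbb P(\|\sum Y_e\|_2\ge t)\le2n\exp(-t^2/(2v+2Lt/3))$ \citep[Theorem~1.6]{tropp2012}.
\end{enumerate}

\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
If a word has image $\hat G$, there are at most $n^2+1\le n^3$ sets of the form $\mathcal S=\{(i,j):|\hat G_{ij}|>u\}$ with $u\ge0$. For a word of length $K\ge1$, put $x=(c_1+17)K\log n$. By Bernstein's inequality, each such set satisfies
\[
\big||\Om\cap\mathcal S|-p|\mathcal S|\big|\le\sqrt{2p|\mathcal S|x}+x
\]
except with probability $2e^{-x}$. The total failure probability is at most $\sum_{K\ge1}2n^{3-17K}\le n^{-12}$. Outside this event, with $\delta'=\delta/10$,
\begin{equation}\label{eq:sets}
\big||\Om\cap\mathcal S|-p|\mathcal S|\big|\le\delta'p|\mathcal S|+CK\log(n)/\delta'.
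\end{equation}
This also holds for the empty word, whose sets are empty.

Let $m(t)$ and $m_\Om(t)$ count the entries of $G$ and $G_\Om$ with magnitude above $t$. For $t\ge1/(\delta'n)$, take a shortest word with $\|G-\hat G\|_\infty\le\delta't$. Then
\[
\{|G|>(1+2\delta')t\}\subseteq\{|\hat G|>(1+\delta')t\}\subseteq\{|G|>t\}\subseteq\{|\hat G|>(1-\delta')t\}\subseteq\{|G|>(1-2\delta')t\}.
\]
Applying \eqref{eq:sets} to the second and fourth sets gives
\[
(1-\delta')p\,m((1+2\delta')t)-g(t)\le m_\Om(t)\le(1+\delta')p\,m((1-2\delta')t)+g(t),
\]
where $g(t)=CK(G,\delta't)\log(n)/\delta'$. For $t<1/(\delta'n)$ the same bounds hold with $g(t)=n^2$. Now integrate against $2t\,dt$, using $\int_0^\infty2t\,m(t)\,dt=\fro G^2$ and the same identity for $G_\Om$. The lemma follows because $(1+\delta')/(1-2\delta')^2\le1+\delta$, $\ (1-\delta')/(1+2\delta')^2\ge1-\delta$, and
\[
\int_0^\infty2t\,g(t)\,dt=\frac1{\delta'^2}+\frac{2C\log n}{\delta'^3}\int_{1/n}^\infty tK(G,t)\,dt.\qedhere
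\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
The letters are the $2n\times2n$ matrices $\xi J$, where $J=\pm\frac12(e_ie_j^\top+e_je_i^\top)$ and $\xi$ is a power of two in $[t_0/36,1]$. For a word, let $\Theta$ be the identity plus the sum of its letters. The image of the word is the upper right block of $S=\Theta^{-1}$, or zero if $\Theta$ is singular.

Let $Y$ be the identity plus the Gram matrix of the $2n$ vectors $A_1,\dots,A_n,B_1,\dots,B_n$. Its upper right block is $AB^\top$, and $Y_{ii}\le2$. For $\Theta\succ0$ define
\[
\Psi(\Theta)=\langle\Theta,Y\rangle-\log\det(\Theta Y)-2n.
\]
This is the sum of $x-1-\log x$ over the eigenvalues $x>0$ of $\Theta Y$, so it is nonnegative. Also $\Psi(I)\le\fro A^2+\fro B^2$.

Start from the empty word. Let $\varepsilon$ denote the current entrywise error, and put $\bar\varepsilon=\min\{\varepsilon,1\}$. While $\varepsilon>t_0$, append a letter as follows.

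If some $S_{ii}>3$, append $\frac18e_ie_i^\top$. The change in $\Psi$ is
\[
\tfrac18Y_{ii}-\log(1+S_{ii}/8)\le\tfrac14-\log\tfrac{11}8<-\tfrac1{72}.
\]
Otherwise choose $J$ with $\langle J,S-Y\rangle=\varepsilon$ and a power of two $\xi\in(\bar\varepsilon/36,\bar\varepsilon/18]$, and append $\xi J$. We have $\fro{S^{1/2}JS^{1/2}}\le\sqrt{S_{ii}S_{jj}}\le3$, so $\Theta+\xi J\succ0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the change in $\Psi$ is
\[
\xi\langle J,Y\rangle-\log\det(I+\xi S^{1/2}JS^{1/2})\le-\xi\varepsilon+9\xi^2\le-\bar\varepsilon^2/72.
\]

In either case $\Psi$ falls by at least $\bar\varepsilon^2/72$. Hence the procedure stops, and the errors $\varepsilon_1,\varepsilon_2,\dots$ recorded before each step satisfy $\sum_m\bar\varepsilon_m^2\le72\Psi(I)$. For $t\ge t_0$, the first prefix with error at most $t$ shows that $K(AB^\top,t)\le\#\{m:\varepsilon_m>t\}$. For $t\ge1$ the empty word suffices. The integral is therefore at most $\frac12\sum_m\bar\varepsilon_m^2$.
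\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The letters are $\pm\xi U_i/\nu$, with $\xi$ a power of two in $[t_0/2,1]$. A word with sum $\hat y$ has image $U\hat y$. Start from the empty word and use the potential $\nu\|y-\hat y\|^2$. While it is at most one, so is the error $\varepsilon=\|U(y-\hat y)\|_\infty$. If $\varepsilon>t_0$, choose a coordinate $i$ attaining the error, the sign of $\langle U_i,y-\hat y\rangle$, and $\xi\in(\varepsilon/2,\varepsilon]$. This letter lowers the potential by at least $2\xi\varepsilon-\xi^2\ge\varepsilon^2/2$. Thus $\sum_m\varepsilon_m^2\le2\nu\|y\|^2$, and we conclude as in the previous proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Both inequalities are homogeneous when $H,P,Q,\tau,a$ are multiplied by $x>0$ and $A,B,\rho$ by $\sqrt x$. We may thus assume that the quantity multiplying $\Gamma_\delta$ equals one; if it vanishes, then $H=0$. By two applications of Lemma~\ref{lem:transfer}, it suffices to construct one code for each part such that
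\begin{equation}\label{eq:goal}
\int_{1/n}^\infty tK(G,t)\,dt\le C.
\end{equation}
Here $G=H$ in (i), and $G_{ij}=H_{ij}/\sqrt{w_{ij}}$ in (ii). We concatenate words from Lemmas~\ref{lem:gram} and~\ref{lem:linear}, tagging each letter with the piece that it describes. The alphabets remain of polynomial size in $n$.

\emph{Part (i).} We may take $\rho$ to be the largest row norm, so that $\rho^4\le1$. If $\rho>0$, choose an integer $\ell\ge0$ with $\rho^2\le2^{-\ell}<2\rho^2$. Given $t\ge t_0$, describe $(2^{\ell/2}A)(2^{\ell/2}B)^\top$ to accuracy $2^\ell t$, with tag $\ell$. This word is empty unless $2^\ell<10n$. Also describe each column $UP_j$ of $UP^\top$ and each row $VQ_i$ of $QV^\top$ to accuracy $t$. Together these words determine $H$ within $3t$. The integral of their total length against $t\,dt$ over $[t_0,\infty)$ is at most
\[
4^{-\ell}\cdot36\cdot2^\ell(\fro A^2+\fro B^2)+\nu(\fro P^2+\fro Q^2)\le72.
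\]
This proves \eqref{eq:goal}.

\emph{Part (ii).} By continuity we may assume that all $a_i>0$. Since $\tau+\sum_ia_i=1$, there are integers $\ell_i\ge0$ with $a_i\le4^{-\ell_i}<4a_i$, and $\sum_i4^{-\ell_i}\le4$. Moreover $|H_{ij}|\le\sqrt{a_ia_j}+a_i+a_j\le2w_{ij}$ and $w_{ij}\le2$, so $\|G\|_\infty\le3$. For each integer $\ell\ge0$, define
\[
G^{(\ell)}_{ij}=\langle2^{\ell_i}A_i,2^{\ell_j}B_j\rangle\,\mathbf 1\{\ell_i\le\ell\}\,\mathbf 1\{\ell_j\le\ell\}.
\]
Lemma~\ref{lem:gram} applies to this matrix, and bounds its integral by $72\,\#\{i:\ell_i\le\ell\}$.

For $t\in[t_0,1]$, let $I_t=\{i:2^{\ell_i}t<1\}$. Form a word from four pieces:
\begin{enumerate}[nosep]
\item one letter giving $\hat\tau$, which is $\tau+2t^2$ rounded up to a multiple of $t_0^2$;
\item for each $i\in I_t$, one letter giving $(i,\ell_i,\hat a_i)$, where $\hat a_i$ is $a_i$ rounded down to a multiple of $t_0^2$;
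\item for each $\ell$ with $2^\ell t<1$, a shortest description of $G^{(\ell)}$ to accuracy $2^\ell t$;
\item for each $i\in I_t$, shortest descriptions of $4^{\ell_i}UP_i$ and $4^{\ell_i}VQ_i$ to accuracy $2^{\ell_i}t$.
\end{enumerate}
The integral of its length against $t\,dt$ over $[t_0,1]$ is at most
\[
\frac12+\frac12\sum_i4^{-\ell_i}+72\sum_{\ell\ge0}4^{-\ell}\#\{i:\ell_i\le\ell\}+2\sum_i4^{-\ell_i}\le C,
\]
because the sum over $\ell$ equals $\frac43\sum_i4^{-\ell_i}$.

We now decode this word. With $\ell=\max\{\ell_i,\ell_j\}$, we have $(AB^\top)_{ij}=2^{-\ell_i-\ell_j}G^{(\ell)}_{ij}$. If $i,j\in I_t$, use the description of $G^{(\ell)}$ in this formula. Otherwise use zero; in that case $|G^{(\ell)}_{ij}|\le1\le2^\ell t$. In both cases the error is at most $2^{-\min\{\ell_i,\ell_j\}}t\le2t\sqrt{w_{ij}}$. In the same way, using zero for indices outside $I_t$, we recover $(UP^\top)_{ij}$ within $2^{-\ell_j}t$ and $(QV^\top)_{ij}$ within $2^{-\ell_i}t$. The word thus determines a matrix $\hat H$ with $|\hat H_{ij}-H_{ij}|\le6t\sqrt{w_{ij}}$.

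Put $\hat a_i=0$ for $i\notin I_t$. Then $a_i-t^2\le\hat a_i\le a_i$ for all $i$, so $\hat w_{ij}=\hat\tau+\hat a_i+\hat a_j$ lies in $[w_{ij},w_{ij}+3t^2]$. Let the image of the word have entries $\hat H_{ij}/\sqrt{\hat w_{ij}}$, and send words not of this format to zero. Since $|H_{ij}|\le2w_{ij}$,
\[
\Big|\frac{\hat H_{ij}}{\sqrt{\hat w_{ij}}}-\frac{H_{ij}}{\sqrt{w_{ij}}}\Big|\le6t+2\big(\sqrt{\hat w_{ij}}-\sqrt{w_{ij}}\big)\le10t.
\]
So $K(G,10t)$ is at most the length of the word. As $10t_0=1/n$ and $\|G\|_\infty\le3$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
Write $d=\dia H$, $\Lambda=\nuc{H_\perp}+3d$ and $\Gamma=\Gamma_\delta$. We first decompose $H$. The infimal convolution of two norms is the support function of the intersection of their dual balls. Hence
\[
\min_{P+P'=H^\top U}\Big(\sqrt\nu\sum_j\|P_j\|+\nuc{P'}\Big)=\max\big\{\langle UY^\top,H\rangle:\ Y\in\R^{n\times r},\ \|Y\|_2\le1,\ \max_j\|Y_j\|^2\le\nu\big\}.
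\]
For each such $Y$, the matrix $UY^\top$ has row norms $\|YU_i\|\le\sqrt\nu$, column norms $\|Y_j\|\le\sqrt\nu$, and squared Frobenius norm at most $r$. So the minimum is at most $d$. Let $P,P'$ attain it. In the same way, $HV=Q+Q'$ with $\sqrt\nu\sum_i\|Q_i\|+\nuc{Q'}\le d$. Also $\nuc{U^\top HV}=\max_O\langle UOV^\top,H\rangle\le d$, where $O$ ranges over orthogonal matrices. Therefore
\[
H=H_0+UP^\top+QV^\top,\qquad H_0=H_\perp+UP'^\top+Q'V^\top-UU^\top HVV^\top,
\]
and $\nuc{H_0}+\sqrt\nu\sum_i(\|P_i\|+\|Q_i\|)\le\Lambda$. Factor $H_0=AB^\top$ with $\fro A^2=\fro B^2=\nuc{H_0}$, and put
\[
a_i'=\|A_i\|^2+\|B_i\|^2+\sqrt\nu(\|P_i\|+\|Q_i\|),\qquad\text{so that}\quad\sum_ia_i'\le2\Lambda.
\]

Take any $\tau,a_1,\dots,a_n>0$. Write $\bar a=\sum_ia_i$ and $T=\sum_{(i,j)\in\Om}H_{ij}^2/(\tau+a_i+a_j)$. Let $x=\sqrt{\nu/(p\Gamma)}$, and use the weights
\[
w_{ij}=x\tau+(xa_i+a_i')+(xa_j+a_j').
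\]
If $G$ attains $\dia H$, then $\sum_{i,j}G_{ij}^2w_{ij}\le xr\tau+2\nu(x\bar a+2\Lambda)$. Lemma~\ref{lem:iso}(ii) gives
\[
(1-\delta)p\sum_{i,j}H_{ij}^2/w_{ij}\le T/x+\Gamma(x\tau+x\bar a+2\Lambda).
\]
Set $\xi=\Gamma x=\nu/(px)=\sqrt{\nu\Gamma/p}$. By \eqref{eq:params} and \eqref{eq:hyp}, $\xi\le\delta/48$. The Cauchy--Schwarz inequality now yields
\[
(1-\delta)d^2\le\Big(\frac{r\tau+2\nu\bar a}p+4\xi\Lambda\Big)\Big(T+\frac\nu p(\tau+\bar a)+2\xi\Lambda\Big).
\]
Multiply both sides by $1+3\delta$, absorb this factor into the first bracket, and apply $2\sqrt{uv}\le u+v$. Since $\delta<1/8$, we have $(1+3\delta)(1-\delta)\ge(1+\delta/2)^2$. Thus
\[
(2+\delta)d\le T+\frac{(1+3\delta)r+\nu}p\,\tau+\frac{4\nu}p\,\bar a+8\xi\Lambda.
\]
By \eqref{eq:hyp}, $(1+3\delta)r+\nu\le(1+\eta)r\le\beta p$ and $4\nu/p\le\gamma$. Finally, $8\xi\Lambda\le\nuc{H_\perp}+\delta d/2$. Hence
\[
(2+\delta/2)d\le T+\beta\tau+\gamma\bar a+\nuc{H_\perp}.
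\]
Taking the infimum over $\tau$ and $a$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quality}]
Let $H=M(X)-M^*$. Global optimality and \eqref{eq:sandwich} give
\[
F_0(X)\le F_0(X^*)+\epsilon/2=\nuc{M^*}+N(E)+\epsilon/2.
\]
On the other hand, (F1), \eqref{eq:dia} and Lemma~\ref{lem:ident} give
\[
F_0(X)\ge\nuc{M^*}-\dia H+\nuc{H_\perp}+N(H)-N(E)\ge\nuc{M^*}+\tfrac\delta4\dia H-N(E).
\]
Thus $\dia H\le(8/\eta)(\epsilon+4N(E))$. It remains to use \eqref{eq:dia} and $N(E)\le\sqrt\beta\fro{E_\Om}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Let $m=k+1\le n$. The matrix $\cL^*W$ is $(W+W^\top)/2$ in the PSD model and $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ in the general model. In both cases, the sum of its $m$ largest eigenvalues equals $\langle W,H\rangle$, where $H=AB^\top$ and $A,B\in\R^{n\times m}$ have orthonormal columns. These are leading eigenvectors in the first case and leading singular vectors of $W$ in the second.

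Put $a_i=\|A_i\|^2+\|B_i\|^2$, so that $\sum_ia_i=2m$. Let $\tau=2\gamma m/(\delta\beta)$ and $w_{ij}=\tau+a_i+a_j$, and note that $\tau\le4\gamma/\delta\le1$. By \eqref{eq:Wbounds} and Lemma~\ref{lem:iso}(ii), respectively,
\[
\sum_{i,j}W_{ij}^2w_{ij}\le\beta\tau+2\gamma m=(1+\delta)\beta\tau,\qquad
\sum_{(i,j)\in\Om}\frac{H_{ij}^2}{w_{ij}}\le(1+\delta)\frac{pm}\tau+3\Gamma_\delta m.
\]
Since $W$ is supported on $\Om$ and $\beta p=(1-4\delta)m$, the Cauchy--Schwarz inequality gives
\[
\langle W,H\rangle^2\le(1+\delta)\Big[(1+\delta)(1-4\delta)+\frac{6\Gamma_\delta\gamma}\delta\Big]m^2\le(1+\delta)(1-2\delta)m^2\le(1-\delta)m^2.
\]
The $m$-th largest eigenvalue is therefore at most $\sqrt{1-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
\emph{The case $\epsilon>0$.} Write $F_\epsilon(X,s)=\Phi(Z,z)$, where $Z=XX^\top$ and $z_i=s_i^2$. The function $\Phi$ is smooth and jointly convex for $z\ge0$. At a second-order point, let $W_{ij}$ be $(b-\cL Z)_{ij}$ divided by the corresponding denominator in \eqref{eq:rmc}, and set $W_{ij}=0$ off $\Om$. Then
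\[
S:=\nabla_Z\Phi=I-\cL^*W,\qquad 2\partial_{z_0}\Phi=1-\frac{\fro W^2}\beta,\qquad 2\partial_{z_i}\Phi=1-\frac1\gamma\sum_j(W_{ij}^2+W_{ji}^2)\quad(i\ge1).
\]
If $s_i\ne0$, stationarity gives $\partial_{z_i}\Phi=0$. If $s_i=0$, then $2\partial_{z_i}\Phi=\partial_{s_i}^2F_\epsilon\ge0$. Thus $\nabla_z\Phi\ge0$ and $\langle\nabla_z\Phi,z\rangle=0$. In particular \eqref{eq:Wbounds} holds, so $S$ has at most $k$ nonpositive eigenvalues by Lemma~\ref{lem:spectral}.

Stationarity in $X$ gives $SX=0$. If $X$ has rank $k$, then $S$ has $k$ zero eigenvalues, and so it has no negative ones. Otherwise take a unit vector $v$ with $Xv=0$. For any $u$, the path $X+tuv^\top$ has Gram matrix $Z+t^2uu^\top$, and the second-order condition gives $u^\top Su\ge0$. In both cases $S\succeq0$ and $\langle S,Z\rangle=0$. By convexity, $(Z,z)$ minimizes $\Phi$ over all PSD matrices, of any rank, and all nonnegative vectors.

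\emph{The case $\epsilon=0$.} Write $F_0(X)=\phi(XX^\top)$, where $\phi(Z)=\tr Z+N(\cL Z-b)$ is convex. Let $\hat X$ be a local minimizer and $\hat Z=\hat X\hat X^\top$. There is $\rho>0$ such that $F_0\ge F_0(\hat X)$ on the compact set $\mathcal B=\{X:\fro{XX^\top-\hat Z}\le\rho\}$. Indeed, any sequence with $XX^\top\to\hat Z$ has a subsequence converging to some $\hat XO$ with $O$ orthogonal, and $\hat XO$ is a local minimizer with the same value.

For $\epsilon>0$, let $(X_\epsilon,s_\epsilon)$ minimize $F_\epsilon(X,s)+\frac12\fro{XX^\top-\hat Z}^2$ over $\mathcal B\times\R^{n+1}$, and put $Z_\epsilon=X_\epsilon X_\epsilon^\top$. Comparison with $\hat X$ through \eqref{eq:sandwich} shows that $\fro{Z_\epsilon-\hat Z}^2\le\epsilon$.

Suppose that $\sqrt\epsilon<\min\{\rho,1-\sqrt{1-\delta}\}$. Then the minimizer is interior, so it is a second-order point and \eqref{eq:Wbounds} holds as before. The gradient in $Z$ is now $I-\cL^*W+Z_\epsilon-\hat Z$. By Lemma~\ref{lem:spectral} and Weyl's inequality, it still has at most $k$ nonpositive eigenvalues. The preceding argument therefore gives optimality over the whole PSD cone, and \eqref{eq:sandwich} yields
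\[
\phi(\hat Z)-\epsilon/2\le\phi(Z)+\tfrac12\fro{Z-\hat Z}^2\qquad\text{for all }Z\succeq0.
\]
Let $\epsilon\to0$, and replace $Z$ by $\hat Z+t(Z-\hat Z)$ with $0<t\le1$. Convexity gives $\phi(\hat Z)\le\phi(Z)+\frac t2\fro{Z-\hat Z}^2$. Letting $t\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epsmc}]
In this proof $\delta\le1/2$ is a small absolute constant, fixed in Step~4, and $\Gamma=\Gamma_\delta$. The constant $c$ in the statement is chosen small in terms of $\delta$, and then $C$ is chosen large. We work on the event of Lemma~\ref{lem:iso}, with $V=U$. We also apply (F3) with $L=\nu\sigma_1$ and $v=p\nu\sigma_1^2$. Since $p\ge\nu\log n$, it shows that, except with probability $n^{-11}$,
\begin{equation}\label{eq:bernstein}
\|M^*_\Om-pM^*\|_2\le C_1\sigma_1\sqrt{p\nu\log n}.
\end{equation}

Write $\|J\|_\omega^2=\fro{J_\Om}^2+\epsilon^2\fro{J_{\Om^c}}^2$, so that
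\begin{equation}\label{eq:omega}
\|J\|_\omega^2-q\fro J^2=(1-\epsilon^2)\big(\fro{J_\Om}^2-p\fro J^2\big).
\end{equation}
Let $M=XX^\top$, and let $\bar X$ be a factor of $\theta M^*$ closest to $X$. Put
\[
\Delta=X-\bar X,\qquad H=M-\theta M^*,\qquad D=\Delta\Delta^\top,\qquad\cE=q\fro H^2,\qquad\rho^2=\delta p\sigma_r/\Gamma.
\]
By (F2) and the sampling hypothesis,
\begin{equation}\label{eq:basic}
q\fro D^2\le2\cE,\qquad p\sigma_r\fro\Delta^2\le2\cE,\qquad\|\bar X_i\|^2\le\|M^*\|_\infty\le\nu\sigma_1\le\rho^2/4.
\end{equation}

\emph{Step 1: row bounds.} Define
\[
y_i=\|e_ie_i^\top M\|_\omega^2+\|Me_ie_i^\top\|_\omega^2,\qquad y_i^*=\fro{(e_ie_i^\top M^*)_\Om}^2+\fro{(M^*e_ie_i^\top)_\Om}^2.
\]
Each row of $M^*$ has squared norm at most $\nu\sigma_1^2$, and $\Gamma\nu\le p/2$. So Lemma~\ref{lem:iso}(i) with $A=B=0$ gives $y_i^*\le4p\nu\sigma_1^2$. Stationarity in the direction $e_ie_i^\top X$, followed by the Cauchy--Schwarz inequality, gives
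\[
y_i+4\lambda(\|X_i\|-\alpha)_+^3\|X_i\|\le\sqrt{y_iy_i^*}.
\]
The right side is at most $y_i+y_i^*/4$. Hence
\begin{equation}\label{eq:rows}
y_i\le y_i^*\le4p\nu\sigma_1^2,\qquad 4\lambda(\|X_i\|-\alpha)_+^4\le p\nu\sigma_1^2.
\end{equation}

\emph{Step 2: removing large rows.} Let $\mathcal I=\{i:\|X_i\|>\rho\}$. Obtain $X'$ from $X$ by setting these rows to zero, and put $R=M-X'X'^\top$. We claim that
\begin{equation}\label{eq:R}
\max\{\|R\|_\omega^2,\ q\fro R^2\}\le\delta^2\cE.
\end{equation}
In case (b), the hypotheses give $\alpha\le\rho/2$ and $p\nu\sigma_1^2/(4\lambda)\le(\rho/2)^4$. By \eqref{eq:rows}, $\mathcal I$ is empty and $R=0$.

In case (a), each $i\in\mathcal I$ has $\|\Delta_i\|\ge\rho/2$, so $|\mathcal I|\le8\cE/(p\sigma_r\rho^2)$. The matrix $R$ consists of the entries of $M$ whose row or column is in $\mathcal I$. Thus
\[
\|R\|_\omega^2\le\sum_{i\in\mathcal I}y_i\le\frac{32\kappa^2\nu\Gamma}{\delta p}\,\cE,\qquad
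q\fro R^2\le\frac q{\epsilon^2}\|R\|_\omega^2\le\frac{64\kappa^2\nu\Gamma}{\delta\min\{p,\epsilon^2\}}\,\cE,
\]
where we used $q\le p+\epsilon^2$. This proves \eqref{eq:R} for large $C$.

\emph{Step 3: isometry on $H$ and $D$.} Put $\Delta'=X'-\bar X$. By \eqref{eq:basic}, $\|\Delta'_i\|\le\min\{2\rho,\|\Delta_i\|\}$ for all $i$. For $J\in\{H,D\}$ we have
\[
J-R=\Delta'\Delta'^\top+\bar XY^\top+Y\bar X^\top,
\]
with $Y=\Delta'$ and $Y=\Delta'-\Delta$, respectively. Apply Lemma~\ref{lem:iso}(i) with $A=B=\Delta'$ and $P=Q=Y\bar X^\top U$. Since $\fro P^2\le4\sigma_1\fro\Delta^2$, the additive error is at most
\[
\Gamma(8\rho^2+8\nu\sigma_1)\fro\Delta^2\le10\delta p\sigma_r\fro\Delta^2\le20\delta\cE.
\]
By \eqref{eq:omega} and $p\le q$,
\[
\big|\|J-R\|_\omega^2-q\fro{J-R}^2\big|\le\delta q\fro{J-R}^2+20\delta\cE.
\]
We have $q\fro J^2\le2\cE$. By \eqref{eq:R}, passing from $J-R$ to $J$ changes each of $\|\cdot\|_\omega$ and $\sqrt q\fro\cdot$ by at most $\delta\sqrt\cE$. Therefore, with $C_2$ independent of $\delta$,
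\begin{equation}\label{eq:HD}
\big|\|J\|_\omega^2-q\fro J^2\big|\le C_2\delta\cE\qquad\text{for }J\in\{H,D\}.
\end{equation}

\emph{Step 4: the second-order test.} We have $\nabla^2h(X)[\Delta,\Delta]-4\langle\nabla h(X),\Delta\rangle\ge0$. As a function of $M$, the objective in \eqref{eq:epsmc} equals $\frac12\|H\|_\omega^2+\langle\Xi,H\rangle$ plus a constant, where
\[
\Xi=-\frac{\epsilon^2}q(M^*_\Om-pM^*).
\]
Since $X\Delta^\top+\Delta X^\top=H+D$, its contribution to the test is
\[
\|D\|_\omega^2-3\|H\|_\omega^2-\langle\Xi,4H+2D\rangle.
\]

In case (b) we must add the penalty. Consider a row with $u=\|X_i\|-\alpha>0$. The Hessian of $(\|x\|-\alpha)_+^4$ at $X_i$ is at most $12u^2I$. As $\|\bar X_i\|\le\alpha$, the derivative along $\Delta_i$ is at least $4u^4$, and $\|\Delta_i\|\le u+2\alpha$. This row contributes at most $\lambda(12u^2\|\Delta_i\|^2-16u^4)$. That is nonpositive if $u\ge13\alpha$, and at most $2028\lambda\alpha^2\|\Delta_i\|^2$ otherwise. By \eqref{eq:basic}, the whole penalty contributes at most $4056c\,\cE\le\delta\cE$.

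Fix $\delta$ so that $(4C_2+1)\delta\le1/2$. In both cases, \eqref{eq:basic} and \eqref{eq:HD} give
\[
\tfrac12q\fro H^2\le|\langle\Xi,4H+2D\rangle|\le10\sqrt r\,\|\Xi\|_2\fro H,
\]
because $4H+2D$ has rank at most $2r$ and Frobenius norm at most $(4+2\sqrt2)\fro H$. Now \eqref{eq:bernstein}, $\sqrt r\sigma_1\le\kappa\fro{M^*}$ and $q\ge p$ prove \eqref{eq:epsbound} with $C'=20C_1$. Equation~\eqref{eq:twosided} follows from $1-\theta=(1-p)\epsilon^2/q$. In case (a), taking $C\ge100C'^2$ gives $\zeta\le1/10$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lifted}]
Put $u(X)=\|XX^\top\|_\omega^2$ and $v(X)=\langle XX^\top,M^*_\Om\rangle$. Up to additive constants, $2h=u-2v$, and the lifted objective at $\vecc(X)^{\otimes l}$ is $g=u^l-2v^l$. Thus $X$ is a local minimizer of $g$.

Lemma~\ref{lem:iso}(i) gives $v(X^*)=\fro{M^*_\Om}^2>0$, so $g(tX^*)<g(0)$ for small $t\ne0$. Hence $X\ne0$, and $u(X)>0$ because $\epsilon>0$. Stationarity under scaling gives $u(X)^l=v(X)^l$, so $u(X)=v(X)$ since $l$ is odd.

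For $X'$ near $X$, write $u'=u(X')$ and $v'=v(X')$. The point $\sqrt{v'/u'}\,X'$ is also near $X$, and $g$ takes the value $-(v'^2/u')^l$ there. Local minimality gives $v'^2/u'\le u(X)$. Therefore
\[
u'-2v'\ge-v'^2/u'\ge-u(X)=u(X)-2v(X).
\]
So $X$ is a local minimizer of $h$, and Theorem~\ref{thm:epsmc} applies.
\end{proof}

\end{document}
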